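\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand*{\diff}{\mathop{}\mathopen{\mathrm{d}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Exp}{\mathsf E}
\newcommand{\expect}[1]{{\Exp}\left[#1\right]}
\newcommand{\h}{\mathsf h}
\newcommand{\capacity}[1]{{\mathsf C}\left(#1\right)}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bH}{\mathbf H}

\title{The Largest Capacity Pre-Log of Wiener Phase Noise Channels with a Fixed Nyquist Pulse and a Symbol-Rate Matched Filter Is 1/2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A continuous-time Wiener phase noise channel is considered with an average power constraint, a Nyquist pulse that does not depend on the signal-to-noise ratio (SNR), and a matched filter receiver. For one sample per symbol, a pulse of unbounded duration and bandwidth is constructed whose capacity pre-log is $1/2$, and it is proved that no fixed Nyquist pulse does better. More generally, if every symbol is repeated on a fixed number $L$ of consecutive shifts of the pulse, and these $L$ shifts have disjoint supports, then the largest pre-log is exactly $L/(L+1)$.
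\end{abstract}

\section{Introduction}\label{Sec:introduction}

The phase of a free-running oscillator is commonly described by a Wiener process, and a receive filter turns its fluctuations into amplitude fading~\cite{Foschini}. This effect dominates at high signal-to-noise ratio (SNR). If the fading is neglected, the symbol-rate channel has capacity pre-log\footnote{The limit of the ratio of capacity to $\log(\SNR)$.} $1/2$~\cite{Lapidoth2002}. In contrast, flat stationary ergodic fading with finite differential entropy rate permits only a $\log\log(\SNR)$ growth~\cite{Lapidoth2003}.

The known remedy is to let the number $L$ of samples per symbol grow as $\SNR^\alpha$~\cite{Ghozlan}. For rectangular pulses and the model without fading, Barletta and Kramer~\cite{BKupper} bounded the pre-log by $(1+\alpha)/2$. The exact value for $0\le\alpha\le1$ was later found to be $\min\{(1+\alpha)/2,3/4\}$, see~\cite[Th.~8]{BarlettaRini}. With the fading included, the pre-log $\min\{2\alpha,(1+\alpha)/2,3/4\}$ is achievable for $0<\alpha<1$~\cite{BKlower}, and this tends to zero with $\alpha$. For $L=1$, a $\log\log(\SNR)$ behavior is stated in~\cite{BKupper} for the rectangular pulse, and is expected in~\cite{Ghozlan} for pulses confined to one symbol interval. A fixed oversampling factor is known to raise the pre-log of block fading with finite rank~\cite{Dorpinghaus}. To our knowledge, no positive pre-log has been obtained for continuous-time Wiener phase noise when both the pulse and $L$ are fixed.

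The channel in~\cite{BKupper} is first written for an arbitrary orthonormal system and is then specialized to rectangles. Here we ask what remains of the conclusions of that paper at $\alpha=0$ when the rectangle is replaced by another Nyquist pulse, chosen once for all SNRs. For $L=1$ we show that the largest pre-log is $1/2$. Thus the value of the bound in~\cite{BKupper} holds for every such pulse, with the fading included, and it cannot be lowered. For $L\ge2$ we show that the largest pre-log is $L/(L+1)$ among pulses whose $L$ consecutive shifts have disjoint supports, as those of the rectangle do. Four samples per symbol therefore suffice to exceed $3/4$.

Sec.~\ref{Sec:system} defines the channel. Sec.~\ref{Sec:lower} constructs the pulse, and Sec.~\ref{Sec:upper} proves the matching upper bound. Secs.~\ref{Sec:discussion} and~\ref{Sec:conclusion} discuss and summarize the results. Two estimates on filtered phase noise are proved in the Appendix.

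\emph{Notation:} We write $\expect{\cdot}$, $\h(\cdot)$ and $I(\cdot\,;\cdot)$ for expectation, differential entropy and mutual information, in nats. The superscripts $\star$ and $\dagger$ stand for conjugate and adjoint, and $j=\sqrt{-1}$. The Euclidean or ${\cal L}^2$ norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_\HS$, and the identity matrix is $\mathsf I$. The circularly symmetric Gaussian law with covariance $\Sigma$ is $\CN(0,\Sigma)$.

\section{System model}\label{Sec:system}

The received waveform is
\begin{equation}\label{eq:model}
 Y(t)=X(t)e^{j\Theta(t)}+W(t),\qquad t\in\mathbb R,
\end{equation}
where $W(\cdot)$ is complex white Gaussian noise with unit spectral density. The phase is $\Theta(t)=\Theta(0)+\gamma B(t)$, with $\gamma>0$, a uniform $\Theta(0)$, and a two-sided standard Wiener process $B(\cdot)$. The input, $\Theta(0)$, $B(\cdot)$ and $W(\cdot)$ are independent. We put $\kappa=\gamma^2/2$.

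\subsection{Signals and Pulses}

The oversampling factor $L\ge1$ is fixed, and the sampling interval is the unit of time. For $\phi\in{\cal L}^2(\mathbb R)$ let $\phi_n(t)=\phi(t-n)$. We call $\phi$ \emph{admissible} if
\begin{itemize}
\item[(A1)] the functions $\phi_n$, $n\in\mathbb Z$, are orthonormal;
\item[(A2)] $\phi_0\phi_n=0$ almost everywhere for $0<n<L$.
\end{itemize}
Condition (A1) is what we mean by a Nyquist pulse, and (A2) is empty for $L=1$. The rectangle on $[0,1)$ is admissible for every $L$. As in~\cite{BKupper}, each of the $M$ symbols in $\bX=(X_0,\ldots,X_{M-1})$ is repeated $L$ times:
\begin{equation}
 X(t)=\sum_{m=0}^{N-1}X_{\lfloor m/L\rfloor}\,\phi_m(t),\qquad N=ML.
\end{equation}
The tails of the pulse are not truncated. The power constraint is $\expect{\|\bX\|^2}\le MP$, and $\SNR=LP$.

\subsection{Matched Filter Receiver}

The receiver projects $Y(\cdot)$ onto $\phi_0,\ldots,\phi_{N-1}$. It obtains the vector $\bY$ with entries
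\begin{align}
 Y_n&=\sum_{m=0}^{N-1}X_{\lfloor m/L\rfloor}\,\Phi_{mn}+W_n,\label{eq:mimo}\\
 \Phi_{mn}&=\int\phi_m(t)\,\phi_n(t)^\star\,e^{j\Theta(t)}\diff t,
\end{align}
where the $W_n$ are independent $\CN(0,1)$ variables. This is~\cite[Eq.~(8)]{BKupper}, with no approximation of $\Phi$. For the rectangle it is the integrate-and-dump model with fading.

The capacity per symbol is
\begin{equation}\label{eq:capacity}
 \capacity{\SNR}=\lim_{M\to\infty}\frac1M\sup I(\bX;\bY),
\end{equation}
with the supremum over all inputs that meet the power constraint. We do not need the limit to exist: the lower bound is proved for the limit inferior, and the upper bound for the limit superior.

\section{Lower bound on capacity}\label{Sec:lower}

The construction has a smoothness parameter $r$. The main case is $r=0$.

\begin{theorem}\label{th:lower}
For every $L\ge1$ and $r\ge0$ there is a real admissible pulse $\phi$, independent of $\SNR$ and $\gamma$, such that
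\begin{equation}\label{eq:lower}
 \liminf_{\SNR\to\infty}\frac{\capacity{\SNR}}{\log(\SNR)}\ge\frac{L}{(L+1)(2r+1)}.
\end{equation}
Its Fourier transform satisfies $\int|f|^{2r}|\hat\phi(f)|^2\diff f<\infty$. If $r>0$, then $\int|t|^p|\phi(t)|^2\diff t<\infty$ for all $p>0$.
\end{theorem}

The pulse is a sum of infinitely many weak components, each of which couples distant symbols through the phase noise. By leaving some symbols silent, the transmitter selects the components that suit the SNR. In this section the constants in $O(\cdot)$ depend only on $L$, $r$ and $\gamma$.

\subsection{The Pulse}

For $k\ge1$, split the interval ${\cal T}_k=(\frac1{k+1},\frac1k)$ into $\nu_k=2^{k^3}$ equal periods. Split each period into $kL$ slots of width $\tau_k=|{\cal T}_k|/(kL\nu_k)$, labeled by the pairs $(c,l)$ with $0\le c<k$ and $1\le l\le L$.

Fix a smooth real bump with compact support in $(0,1)$. Let $\chi_{kcl}$ be the unit-energy comb that has one scaled copy of the bump in slot $(c,l)$ of every period, all copies having the same height. Distinct combs have disjoint supports. Let $\sigma_k$ equal $1$ on the left half of ${\cal T}_k$, $-1$ on the right half, and $0$ elsewhere.

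Define integer delays by $\ell_1=L$ and
\begin{align}
 D_{k,c}&=\big(k(L+1)\big)^{c+1}\ell_k,\qquad 0\le c<k,\nonumber\\
 \ell_{k+1}&=(k+1)(L+1)\,D_{k,k-1}.\label{eq:delays}
\end{align}
They are all multiples of $L$, and the numbers $lD_{k,c}$ are distinct. The pulse is
\begin{align}
 \phi(t)=\sum_{k,c,l}a_k\Big[&\chi_{kcl}(t+c\ell_k)\nonumber\\
 &+(\sigma_k\chi_{kcl})(t+c\ell_k-lD_{k,c})\Big],\label{eq:pulse}
\end{align}
where $a_k=a_0k^{-3}\tau_k^{\,r}$ and $a_0>0$ is chosen so that $\sum_{k\ge1}2kLa_k^2=1$. The terms have disjoint supports, so $\|\phi\|=1$. The pulse vanishes outside $L\mathbb Z+(0,1)$, which gives (A2).

For $m\ne n$, the functions $\phi_m$ and $\phi_n$ overlap only where a comb of one meets the signed copy of the same comb in the other. Hence
\begin{equation}\label{eq:Phi}
 \Phi_{mn}=a_k^2\,H^{kcl}_{\max\{m,n\}-c\ell_k}\quad\text{if }|m-n|=lD_{k,c},
\end{equation}
and all other off-diagonal entries are zero, where
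\begin{equation}
 H^{kcl}_m=\int\sigma_k(t)\,\chi_{kcl}(t)^2\,e^{j\Theta(t+m)}\diff t.
\end{equation}
This integral vanishes for a constant phase, which proves (A1).

For an integer $q\ge0$, the $q$-th derivatives of $\chi_{kcl}$ and $\sigma_k\chi_{kcl}$ have norm equal to a constant times $\tau_k^{-q}$. By H\"older's inequality, their Fourier transforms multiplied by $|f|^r$ have norm $O(\tau_k^{-r})$. The spectral claim follows from $\sum_kka_k\tau_k^{-r}<\infty$. The terms of level $k$ are supported in $|t|\le\ell_{k+1}=e^{O(k^2\log(k+1))}$, while $a_k\le a_02^{-rk^3}$. This proves the claim on the time moments.

\subsection{The Input}

Let $K$ be the smallest integer with $\nu_K^{4r+2}\ge P$, and take $P$ so large that $K>5$. Abbreviate $\nu=\nu_K$, $a=a_K$, $\ell=\ell_K$ and $D_c=D_{K,c}$. As $P\to\infty$ we have $K\to\infty$, $\log K=o(\log P)$ and $\nu=P^{1/(4r+2)+o(1)}$, and so
\begin{equation}\label{eq:scales}
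 a^4P=P^{1/(2r+1)+o(1)},\qquad a^4P\nu^{-2}\le a_0^4.
\end{equation}

We use a pattern modeled on the address function of Boolean complexity. The \emph{address} of an integer $n$ is $c(n)=\lfloor n/\ell\rfloor\bmod K$, and its \emph{class} is $\lfloor n/D_{c(n)}\rfloor\bmod(L+1)$. We call $n$ \emph{clean} if its class is $0$ and the fractional parts of $n/\ell$ and $n/D_{c(n)}$ both lie in $[1/K,1-1/K)$. These notions have period $(L+1)D_{K-1}$. They are constant over the $L$ samples of a symbol, because $\ell/K$ and $D_c/K$ are multiples of $L$.

For $c\ge1$ the number $D_c/K$ is a multiple of $K\ell$. The conditions on $n/\ell$ and on $n/D_c$ are then independent when $n$ is uniform over a period. The density of clean integers is thus at least
\begin{equation}\label{eq:density}
 \frac{K-1}{K}\cdot\frac{(1-2/K)^2}{L+1}\ge\frac{1-5/K}{L+1}.
\end{equation}

Let $n$ be clean with address $c$. If $(k,c')\ne(K,c)$, then $n\pm lD_{k,c'}$ has class $0$, for one of three reasons:
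\begin{itemize}
\item if $k<K$, the shift is smaller than $\ell/K$, so $\lfloor n/\ell\rfloor$ does not change;
\item if $k=K$ and $c'<c$, the shift is a multiple of $K\ell$ smaller than $D_c/K$, so neither the address nor $\lfloor n/D_c\rfloor$ changes;
\item otherwise, the shift is a multiple of $(L+1)D_c$, and hence also of $K\ell$.
\end{itemize}
The remaining neighbors $n\pm lD_c$ have address $c$ and class $\pm l$ modulo $L+1$.

Let $N'$ be the largest multiple of the period not exceeding $N$, and let $\cal S$ be the set of clean multiples of $L$ in $[0,N')$. For $n\in\cal S$ with address $c$ define
\begin{equation}
 U_n=\big(X_{(n+lD_c)/L}\big)_{l=1}^L.
\end{equation}
These symbols lie in the block. No symbol is used twice, since its address and class determine $n$ and $l$. We choose the $U_n$ independent and $\CN(0,P\mathsf I)$, and set all other symbols to zero. In particular, all symbols of class $0$ are zero.

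By~\eqref{eq:Phi}, for $n\in\cal S$ and $0\le i<L$ we have
\begin{align}
 Y_{n+i}={}&a^2\sum_{l=1}^LH^{Kcl}_{n+i+lD_c-c\ell}\,X_{(n+lD_c)/L}\nonumber\\
 &+a^2\sum_{l=1}^LH^{Kcl}_{n+i-c\ell}\,X_{(n-lD_c)/L}+W_{n+i}.\label{eq:clean}
\end{align}
The symbols in the second sum are the entries of $U_{n-(L+1)D_c}$, and that sum is absent if this index is negative. Every subscript of $H$ in~\eqref{eq:clean} lies in $[0,N')$ and has address $0$. So the clean outputs depend on the phase noise in only $N'/K$ sampling intervals.

\subsection{The Information Rate}

The combs of level $K$ see almost the same fading. Define
\begin{equation}
 H_m=\frac1{|{\cal T}_K|}\int\sigma_K(t)\,e^{j\Theta(t+m)}\diff t
\end{equation}
and $F(t)=\int_t^1\sigma_K(u)\,(\chi_{Kcl}(u)^2-1/|{\cal T}_K|)\diff u$. The function $F$ vanishes at the ends of all periods, and $|F|\le1/\nu$. Integration by parts gives $H^{Kcl}_m-H_m=\int_0^1F(t)\diff e^{j\Theta(t+m)}$. Since $\diff e^{j\Theta}=e^{j\Theta}(j\diff\Theta-\kappa\diff t)$, we get
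\begin{equation}\label{eq:close}
 \expect{|H^{Kcl}_m-H_m|^2}\le(\gamma+\kappa)^2\nu^{-2}.
\end{equation}

Let $\bH$ collect the $H_m$ with $m\in[0,N')$ of address $0$. Let $\widehat\bH$ be $\bH$ plus independent $\CN(0,\nu^{-2}\mathsf I)$ noise, and let $A_n$ be the $L\times L$ matrix with entries $\widehat H_{n+i+lD_c-c\ell}$. Then
\begin{align}
 I(\bX;\bY)&\stackrel{(a)}{=}I(\bX;\bY|\widehat\bH)-I(\bX;\widehat\bH|\bY)\nonumber\\
 &\stackrel{(b)}{\ge}I(\bX;\bY|\widehat\bH)-\frac NK\log(1+\nu^2),\label{eq:genie}
\end{align}
where $(a)$ is the chain rule with $\widehat\bH$ independent of $\bX$. Step $(b)$ uses $I(\bX;\widehat\bH|\bY)\le I(\bX,\bY;\widehat\bH)\le I(\bH;\widehat\bH)$ and $|H_m|\le1$. Splittings of this kind are standard for noncoherent channels, see for example~\cite{Durisi}.

Write ${\cal G}_n$ for the collection of $\bY$, $\widehat\bH$ and the $U_{n'}$ with $n'<n$. We have
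\begin{align}
 &I(\bX;\bY|\widehat\bH)=\sum_{n\in\cal S}\big\{L\log(\pi eP)-\h(U_n|{\cal G}_n)\big\}\nonumber\\
 &\stackrel{(a)}{=}\sum_{n\in\cal S}\big\{L\log(\pi ea^4P)+\expect{\log|\det A_n|^2}\nonumber\\
 &\qquad\qquad-\h(a^2A_nU_n|{\cal G}_n)\big\}\nonumber\\
 &\stackrel{(b)}{\ge}\sum_{n\in\cal S}\big\{L\log(a^4P)+\expect{\log|\det A_n|^2}-O(1)\big\}.\label{eq:coherent}
\end{align}
Step $(a)$ is a linear change of variables; we show next that $A_n$ is almost surely invertible. For $(b)$, estimate entry $i$ of $a^2A_nU_n$ by $Y_{n+i}$ minus the second term of~\eqref{eq:clean}, evaluated with $\widehat H$ in place of $H^{Kcl}$. By~\eqref{eq:close} and~\eqref{eq:scales} the mean square error is at most $1+O(a^4P\nu^{-2})=O(1)$, and the Gaussian law maximizes entropy.

To bound the determinant, condition on the phase up to time $m$ and on the noise added to $\bH$. Apply Lemma~\ref{lem:ball} of the Appendix with $T=1$, $f=\sigma_K/|{\cal T}_K|$, and the tent $b$ of height one on the left half of ${\cal T}_K$. Here $\int fb=1/4$ and $\|b'\|^2=8K(K+1)$. So $\widehat H_m$ falls in any disc of radius $\eta$ with conditional probability $O(K\eta)$. For every $\zeta$ determined by the conditioning, this gives
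\begin{equation}\label{eq:logH}
 \expect{\log|\widehat H_m-\zeta|}\ge-\log K-O(1).
\end{equation}

In each leading principal submatrix of $A_n$, the last diagonal entry $\widehat H_m$ has a strictly larger subscript than all other entries. The corresponding minor is therefore the preceding minor times a factor $\widehat H_m-\zeta$ as in~\eqref{eq:logH}. By induction, all these minors are almost surely nonzero and
\begin{equation}\label{eq:det}
 \expect{\log|\det A_n|^2}\ge-O(\log K).
\end{equation}

We combine~\eqref{eq:density}, \eqref{eq:genie}, \eqref{eq:coherent} and~\eqref{eq:det}, and let $M\to\infty$. For large $P$ we obtain
\begin{align}
 \capacity{\SNR}\ge{}&\frac{1-5/K}{L+1}\big(L\log(a^4P)-O(\log K)\big)\nonumber\\
 &-\frac LK\log(1+\nu^2).
\end{align}
The last term is $o(\log P)$, so~\eqref{eq:scales} proves Theorem~\ref{th:lower}.

\section{Upper bound on capacity}\label{Sec:upper}

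\begin{theorem}\label{th:upper}
For every $L\ge1$, every $\gamma>0$ and every fixed admissible pulse,
\begin{equation}\label{eq:upper}
 \limsup_{\SNR\to\infty}\frac{\capacity{\SNR}}{\log(\SNR)}\le\frac L{L+1}.
\end{equation}
\end{theorem}

We will show that each dimension occupied by the input fills $L$ output dimensions with self-interference. The difficulty is that $\phi$ is only square integrable. A step function approximates it to a small fixed accuracy $\epsilon$, whereas the receiver resolves details of relative size $P^{-1/2}$. We bridge these two scales by complex interpolation, using two published results.
\begin{itemize}
\item \emph{Berndtsson's theorem}~\cite[Th.~1.2]{Berndtsson}. Let $\psi(y,v)$ be plurisubharmonic on $\mathbb C^k\times\mathbb C^d$, with $\psi(y,e^{j\theta}v)=\psi(y,v)$ for all real $\theta$. If $\int e^{-\psi(y,v)}\diff v$ is finite, then $-\log\int e^{-\psi(y,v)}\diff v$ is plurisubharmonic in $y$.
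\item \emph{The geometric Brascamp--Lieb inequality} of Ball and Barthe, see~\cite{BCCT}, in Gaussian form. Let $e_i\in\mathbb C^d$ be unit vectors and $\lambda_i>0$, with $\sum_i\lambda_ie_ie_i^\dagger=\mathsf I$. For $V\sim\CN(0,\mathsf I)$ and measurable $f_i\ge0$,
\[
 \Exp\Big[\prod\nolimits_if_i(e_i^\dagger V)^{\lambda_i}\Big]\le\prod\nolimits_i\Exp\big[f_i(e_i^\dagger V)\big]^{\lambda_i}.
\]
\end{itemize}
In the second statement $\sum_i\lambda_i=d$, and $|e_i^\dagger V|^2$ is exponential with unit mean. Since the gamma function decreases on $(0,1]$, for $0<s<1$ and $0\le\lambda_i'\le\lambda_i$ we get
\begin{equation}\label{eq:BL}
 \Exp\Big[\prod\nolimits_i|e_i^\dagger V|^{-2s\lambda_i'}\Big]\le\Gamma(1-s)^d.
\end{equation}

Fix $0<s<1$ and $0<\epsilon<1/2$, and let $P>1$. In this section the constants in $O(\cdot)$ may depend on $\phi,L,\gamma,s,\epsilon$, but not on $M$, $P$ or the input.

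\subsection{Approximation by Step Functions}

Let $G:\mathbb C^N\to{\cal L}^2(\mathbb R)$ be the isometry $Gv=\sum_nv_n\phi_n$. Let $R:\mathbb C^M\to\mathbb C^N$ repeat every entry $L$ times, so that $X(\cdot)=GR\bX$ and $R^\dagger R=L\mathsf I$.

Choose $\delta$, with $1/(16\delta)$ an integer, such that $\phi$ is within $\epsilon/(2\sqrt L)$ in norm of a compactly supported step function on the grid $16\delta\mathbb Z$. Let $Q$ be the orthogonal projection onto the step functions on this grid that vanish outside $[0,N)$. For large $M$ we have $\|G-QG\|_\HS^2\le\epsilon^2N/(2L)$.

Take a polar decomposition $QG=G_0A$, where $G_0$ is an isometry into the range of $Q$ and $0\le A\le\mathsf I$. Then $G_0^\dagger G=A$, and
\begin{align}
 \|G-G_0\|_\HS^2&=2\operatorname{tr}(\mathsf I-A)\nonumber\\
 &\le2\operatorname{tr}(\mathsf I-A^2)=2\|G-QG\|_\HS^2.
\end{align}
It follows that
\begin{equation}\label{eq:HS}
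 \|G-G_0\|_\HS\le\epsilon\sqrt N,\quad\|(G-G_0)R\|_\HS\le\epsilon\sqrt N.
\end{equation}

Consider the cells $[i\delta,(i+1)\delta)$ for $0\le i<N/\delta$. On cell $i$ we can write $G_0v=\delta^{-1/2}q_i^\dagger v$ and $G_0Rx=\delta^{-1/2}p_i^\dagger x$, where
\begin{equation}\label{eq:frames}
 \sum\nolimits_iq_iq_i^\dagger=\mathsf I,\qquad\sum\nolimits_ip_ip_i^\dagger=L\mathsf I.
\end{equation}
Each $q_i$ occurs at least $16$ times, so $\|q_i\|^2\le1/16$. Define
\begin{equation}
 w_i=\min\{\|p_i\|^2,\|q_i\|^2\},\qquad w=\sum\nolimits_iw_i.
\end{equation}

By (A2), the restrictions of $G$ and $GR$ to cell $i$ have the same Hilbert--Schmidt norm $\mu_i$. This is the only use of (A2). The sequences $(\|p_i\|)$ and $(\|q_i\|)$ have Euclidean norm $\sqrt N$, and by~\eqref{eq:HS} both are within $\epsilon\sqrt N$ of $(\mu_i)$. The Cauchy--Schwarz inequality gives $\sum_i\big|\|p_i\|^2-\|q_i\|^2\big|\le4\epsilon N$, and hence
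\begin{equation}\label{eq:w}
 w\ge(1-2\epsilon)N.
\end{equation}
From now on, sums and products run over the $i$ with $w_i>0$.

\subsection{Interpolation to the True Pulse}

Let $b_i$ be the symmetric tent of height $4$ on the right half of cell $i$, so that $\int b_i=\delta$. For $z\in\mathbb C$, $x\in\mathbb C^M$ and $v\in\mathbb C^N$ define
\begin{align}
 S_i(z;x,v)={}&(1-z)\int(G_0Rx)(G_0v^\star)^\star\,b_i\diff t\nonumber\\
 &+z\int(GRx)(Gv^\star)^\star\,b_i\diff t.
\end{align}
This is a holomorphic polynomial, bilinear in $(x,v)$. We have $|S_i(0;x,v)|=|p_i^\dagger x|\,|q_i^\dagger v^\star|$, and by Cauchy--Schwarz
\begin{equation}\label{eq:Sbound}
 \sum\nolimits_i|S_i(z;x,v)|\le4\sqrt L\,\|x\|\,\|v\|,\qquad z\in\{0,1\}.
\end{equation}

Let $U\in\mathbb C^M$ and $V\in\mathbb C^N$ be independent $\CN(0,\mathsf I)$ vectors. By~\eqref{eq:Sbound}, the mean of $\sum_i|S_i(1;U,V)|$ is at most $4N$. By~\eqref{eq:HS}, the mean of $\sum_i|S_i(1;U,V)-S_i(0;U,V)|$ is at most $8\epsilon N$. Therefore
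\begin{equation}\label{eq:Smean}
 \sum\nolimits_i\expect{|S_i(z;U,V)|}\le12N\quad\text{if }|z-1|\le1/\epsilon.
\end{equation}
Define
\begin{align}
 \Psi(z;x,v)&=s\sum\nolimits_iw_i\log\big(1+|S_i(z;x,v)|^2/w_i^2\big),\nonumber\\
 \Lambda(z,x)&=\expect{e^{-\Psi(z;x,V)}},\nonumber\\
 Z(z)&=\expect{\Lambda(z,\sqrt P\,U)^{1/L}}.
\end{align}
Both $\Lambda$ and $Z$ are continuous with values in $(0,1]$. Note that $t\mapsto w_i\log(1+t^2/w_i^2)$ is $1$-Lipschitz and vanishes at $0$. We need three properties of $Z$.

First, $\log Z$ is superharmonic. Indeed, $\|v\|^2+\Psi$ is plurisubharmonic in $(z,x,v)$, and it is invariant under separate phase rotations of $x$ and of $v$. Berndtsson's theorem shows that $-\log\Lambda$ is plurisubharmonic in $(z,x)$. A second application, to $\|x\|^2-L^{-1}\log\Lambda(z,\sqrt Px)$, shows that $-\log Z$ is subharmonic.

Second, for $|z-1|\le1/\epsilon$ we have
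\begin{align}
 \log Z(z)&\stackrel{(a)}{\ge}-\frac1L\expect{\Psi(z;\sqrt P\,U,V)}\nonumber\\
 &\stackrel{(b)}{\ge}-\frac{sw}L\log P-\frac1L\expect{\Psi(z;U,V)}\nonumber\\
 &\stackrel{(c)}{\ge}-\frac{sw}L\log P-12M,\label{eq:Zlow}
\end{align}
where $(a)$ is Jensen's inequality applied twice, $(b)$ uses $1+Pt\le P(1+t)$, and $(c)$ uses the Lipschitz property and~\eqref{eq:Smean}.

Third, $Z(0)$ is small. Since $w_i\le\|p_i\|\,\|q_i\|$,
\begin{equation}
 e^{-\Psi(0;\sqrt PU,V)}\le P^{-sw}\prod_i\left(\frac{|p_i^\dagger U|}{\|p_i\|}\,\frac{|q_i^\dagger V^\star|}{\|q_i\|}\right)^{-2sw_i}.
\end{equation}
By~\eqref{eq:frames} we may apply~\eqref{eq:BL} to $V^\star$ with $\lambda_i=\|q_i\|^2$ and $\lambda_i'=w_i$. We then apply it to $U$ with $\lambda_i=\|p_i\|^2/L$ and $\lambda_i'=w_i/L$. The result is
\begin{equation}\label{eq:Zzero}
 Z(0)\le P^{-sw/L}\,\Gamma(1-s)^{2M}.
\end{equation}

Thus $u(z)=\log Z(z)+(sw/L)\log P+12M$ is superharmonic, is nonnegative for $|z-1|\le1/\epsilon$, and satisfies $u(0)\le c_sM$ with $c_s=12+2\log\Gamma(1-s)$. Crucially, $c_s$ does not depend on $\epsilon$ or $\delta$.

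Let $z_0$ minimize $u$ on the circle $|z-1|=P^{-1/2}$. On the annulus $P^{-1/2}\le|z-1|\le1/\epsilon$, the minimum principle gives
\begin{equation}
 u(z)\ge u(z_0)\,\frac{\log\big(1/(\epsilon|z-1|)\big)}{\log(\sqrt P/\epsilon)}.
\end{equation}
The annulus contains $z=0$. Evaluating there and using~\eqref{eq:w}, we obtain
\begin{align}
 \log Z(z_0)&\le-(1-\xi)M\log P+O(M),\label{eq:Zfinal}\\
 \xi&=1-s(1-2\epsilon)+\frac{c_s}{2\log(1/\epsilon)}.\label{eq:xi}
\end{align}

\subsection{The Entropy of the Self-Interference}

We now bound the density $p(y|x)$ of the channel~\eqref{eq:mimo}. For any $x'\in\mathbb C^M$ put $\rho=4\sqrt L\,\|x-x'\|+8\sqrt{L/P}\,\|x'\|$. By~\eqref{eq:Sbound} and the Lipschitz property,
\begin{equation}\label{eq:shift}
 |\Psi(1;x,v)-\Psi(z_0;x',v)|\le\rho\|v\|\le\frac{\rho^2+\|v\|^2}2.
\end{equation}
With $f_v=(GRx)(Gv^\star)^\star$ we have
\begin{align}
 &p(y|x)\stackrel{(a)}{\le}\pi^{-2N}\int e^{-\|v\|^2}\left|\expect{e^{2j\Re\int f_ve^{j\Theta}\diff t}}\right|\diff v\nonumber\\
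 &\quad\stackrel{(b)}{\le}e^{O(M)}\int e^{-\|v\|^2}\prod\nolimits_i\big(1+|S_i(1;x,v)|^2\big)^{-\frac1{16}}\diff v\nonumber\\
 &\quad\stackrel{(c)}{\le}e^{O(M)}\int e^{-\|v\|^2-\Psi(1;x,v)}\diff v\nonumber\\
 &\quad\stackrel{(d)}{\le}e^{O(M)+\rho^2/2}\int e^{-\|v\|^2/2-\Psi(z_0;x',v)}\diff v\nonumber\\
 &\quad\stackrel{(e)}{\le}e^{O(M)+\rho^2/2}\,\Lambda(z_0,x').\label{eq:pdf}
\end{align}
Step $(a)$ is Fourier inversion, and $(b)$ is Lemma~\ref{lem:char} of the Appendix, applied to at most $N/\delta$ cells. Step $(c)$ uses $sw_i\le1/16$, $1+t^2\ge w_i^2(1+t^2/w_i^2)$ and $w_i^{-2sw_i}\le e^{2/e}$. Step $(d)$ follows from~\eqref{eq:shift}. In $(e)$ we replace $v$ by $\sqrt2\,v$, which can only increase $\Psi$.

Let $\bX'$ be $\bX$ plus independent $\CN(0,\mathsf I/L)$ noise, and use~\eqref{eq:pdf} at $(x,x')=(\bX,\bX')$. We have $\expect{\|\bX'\|^2}\le2MP$ and $\expect{\rho^2}=O(M)$. Hence
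\begin{align}
 \h(\bY|\bX)&\ge-\expect{\log\Lambda(z_0,\bX')}-O(M)\nonumber\\
 &\stackrel{(a)}{\ge}L\,\h(\bX')-N\log P-L\log Z(z_0)-O(M)\nonumber\\
 &\stackrel{(b)}{\ge}L\,\h(\bX')-\xi N\log P-O(M).\label{eq:key}
\end{align}
Here $(b)$ is~\eqref{eq:Zfinal}, and $(a)$ is the inequality $\h(\bX')\le-\expect{\log q(\bX')}$ for the probability density
\begin{equation}
 q(x)=\frac{e^{-\|x\|^2/P}\,\Lambda(z_0,x)^{1/L}}{(\pi P)^M\,Z(z_0)}.
\end{equation}

By (A1), the matrix $\Phi$ is a contraction. Given the phase, the channel is therefore a degraded version of the one that adds $\CN(0,\mathsf I)$ noise to $R\bX$. In that channel the averages over each symbol are a sufficient statistic, so
\begin{equation}\label{eq:I1}
 I(\bX;\bY)\le I(\bX;\bY|\Theta)\le\h(\bX')-M\log(\pi e/L).
\end{equation}
The contraction property also gives $\h(\bY)\le N\log(\pi e(1+P))$. With~\eqref{eq:key} we get
\begin{equation}\label{eq:I2}
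 I(\bX;\bY)\le(1+\xi)N\log P-L\,\h(\bX')+O(M).
\end{equation}
We add $L$ times~\eqref{eq:I1} to~\eqref{eq:I2} and let $M\to\infty$:
\begin{equation}
 \capacity{\SNR}\le(1+\xi)\frac L{L+1}\log P+O(1).
\end{equation}
The limit superior in~\eqref{eq:upper} is thus at most $(1+\xi)L/(L+1)$. By~\eqref{eq:xi}, $\xi\to0$ if we let first $\epsilon\to0$ and then $s\to1$. This proves Theorem~\ref{th:upper}.

\section{Discussion}\label{Sec:discussion}

Theorem~\ref{th:lower} with $r=0$ and Theorem~\ref{th:upper} give
\begin{equation}\label{eq:prelog}
 \max_{\phi\ \text{admissible}}\ \limsup_{\SNR\to\infty}\frac{\capacity{\SNR}}{\log(\SNR)}=\frac L{L+1},
\end{equation}
and for the maximizing pulse~\eqref{eq:pulse} the limit exists.

For $L=1$, the maximum is over all Nyquist pulses. It equals the value $1/2$ that~\cite{BKupper,Lapidoth2002} give for the model without fading, but the mechanism is different. There, every symbol delivers its amplitude. Here, half of the symbols deliver both amplitude and phase, and they are read at samples that would contain only noise if $\gamma$ were zero. The data travel on the intersymbol interference that the phase noise creates. In particular, the pre-log zero stated in~\cite{BKupper} for the rectangle does not extend to general pulses.

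For $L\ge2$, the pre-log~\eqref{eq:prelog} exceeds the value of $(1+\alpha)/2$ at $\alpha=0$. For $L=3$ it equals $3/4$, which the schemes of~\cite{Ghozlan,BKlower} reach with about $\sqrt{\SNR}$ samples per symbol. For $L\ge4$ it exceeds the limit $3/4$ of~\cite{BarlettaRini}. Those upper bounds concern rectangular pulses in the model without fading, so there is no contradiction.

A positive pre-log does not require a rough pulse. With $r=1$ the pulse has finite root-mean-square bandwidth and duration, and symbol-rate sampling gives a pre-log of at least $1/6$. The results are asymptotic, however. The level $K$ grows only as $(\log\SNR)^{1/3}$ and the delays are very long, so~\eqref{eq:pulse} is not a practical design.

We do not know whether~\eqref{eq:lower} is the best possible for $r>0$, or whether Theorem~\ref{th:upper} needs (A2) when $L\ge2$. That theorem also does not cover unmatched receive filters, or pulses that change with the SNR.

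The interpolation step can be seen as a quantitative analogue, uniform in the block length, of the semicontinuity of complex singularity exponents due to Demailly and Koll\'ar~\cite{DK}. Berndtsson applied complex Brunn--Minkowski inequalities to their related openness conjecture in~\cite{Openness}. Subharmonicity was used in~\cite{Koliander} to prove lower bounds on noncoherent pre-logs.

\section{Conclusions}\label{Sec:conclusion}

The capacity of the continuous-time Wiener phase noise channel can grow logarithmically with the SNR even if the pulse, the matched filter and the sampling rate are all fixed. At one sample per symbol, the best Nyquist pulse has pre-log exactly $1/2$. At $L$ samples per symbol, the best pre-log is $L/(L+1)$ among Nyquist pulses whose $L$ consecutive shifts have disjoint supports.

\appendix
\section*{Two estimates on filtered phase noise}

The first lemma uses a martingale with deterministic conditional variances. Small-ball bounds for such martingales in discrete time are due to Lee, Peres and Smart~\cite{LPS} and to Armstrong and Zeitouni~\cite{AZ}. We need a determinant version, which we prove directly.

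\begin{lemma}\label{lem:ball}
Let $\Theta(0)=0$, $f\in{\cal L}^1[0,T]$ and $H=\int_0^Tfe^{j\Theta}\diff t$. Let $b$ be real and Lipschitz, with $b(0)=b(T)=0$ and $\int fb\ne0$. Put $\Omega=\gamma|\int fb|/\|b'+\kappa b\|$. For all $\zeta\in\mathbb C$, $\eta>0$ and $\omega\in\mathbb R$,
\begin{align}
 \Pr\big[|H-\zeta|\le\eta\big]&\le\sqrt e\,\eta/\Omega,\label{eq:ball1}\\
 g(\omega)\Pr\big[|H-\zeta|\le\eta\,\big|\,\Theta(T)=\omega\big]&\le c_T\,\eta/\Omega.\label{eq:ball2}
\end{align}
Here $g$ is the Gaussian density of $\Theta(T)$, the conditional law is that of the Brownian bridge, and $c_T$ depends only on $\gamma^2T$.
\end{lemma}

\begin{IEEEproof}
Let $\mathbf F:[0,T]\to\mathbb C^d$ be deterministic and continuous. Let $\diff\mathbf m=j\mathbf Fe^{j\Theta}\diff\Theta$ with $\mathbf m(0)$ deterministic, and define
\begin{align*}
 \Sigma(t)&=\mathsf I+\gamma^2\int_t^T\mathbf F\mathbf F^\dagger\diff u,\\
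 \Pi(t)&=(\det\Sigma)^{-1/2}\exp\big(-\mathbf m^\dagger\Sigma^{-1}\mathbf m/2\big).
\end{align*}
With $\beta=je^{j\Theta}\mathbf m^\dagger\Sigma^{-1}\mathbf F$, It\^o's formula gives
\begin{align*}
 \diff\log\det\Sigma&=-\gamma^2\mathbf F^\dagger\Sigma^{-1}\mathbf F\diff t,\\
 \diff(\mathbf m^\dagger\Sigma^{-1}\mathbf m)&=2\Re\beta\diff\Theta+\gamma^2\big(|\beta|^2+\mathbf F^\dagger\Sigma^{-1}\mathbf F\big)\diff t.
\end{align*}
So the drift of $\Pi$ is $\kappa((\Re\beta)^2-|\beta|^2)\Pi\le0$, and $\Pi$ is a bounded supermartingale. Since $\Sigma(0)-\mathsf I$ is the covariance matrix of $\mathbf m(T)$,
\begin{equation}\label{eq:mart}
 \expect{e^{-\|\mathbf m(T)\|^2/2}}\le\det\big(\mathsf I+\operatorname{Cov}\mathbf m(T)\big)^{-1/2}.
\end{equation}

Next, we have
\[
 e^{j\Theta(t)}=e^{-\kappa t}+j\int_0^te^{-\kappa(t-u)}e^{j\Theta(u)}\diff\Theta(u).
\]
By the stochastic Fubini theorem, $H$ and $e^{j\Theta(T)}$ are terminal values of martingales of the above form, with kernels
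\[
 F_0(u)=\int_u^Tf(t)e^{-\kappa(t-u)}\diff t,\qquad F_1(u)=e^{-\kappa(T-u)}.
\]
Integration by parts gives $\int(b'+\kappa b)F_0=\int fb$ and $\int(b'+\kappa b)F_1=0$. By Cauchy--Schwarz, for every $y\in\mathbb C$,
\begin{equation}\label{eq:var}
 \operatorname{Var}\big(H-ye^{j\Theta(T)}\big)=\gamma^2\|F_0-yF_1\|^2\ge\Omega^2.
\end{equation}
Now~\eqref{eq:ball1} follows from~\eqref{eq:mart} with $\mathbf m(T)=(H-\zeta)/\eta$.

For~\eqref{eq:ball2}, let $\lambda>0$ and take
\[
 \mathbf m(T)=\big((H-\zeta)/\eta,\ \lambda(e^{j\Theta(T)}-e^{j\omega})\big).
\]
By~\eqref{eq:var} and the Schur complement formula, its covariance has determinant at least $\lambda^2(1-e^{-\gamma^2T})\Omega^2/\eta^2$. Since a chord is no longer than its arc, \eqref{eq:mart} yields
\[
 \expect{e^{-\frac{|H-\zeta|^2}{2\eta^2}}\,\lambda e^{-\frac{\lambda^2(\Theta(T)-\omega)^2}2}}\le\frac{\eta}{\Omega\sqrt{1-e^{-\gamma^2T}}}.
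\]
The conditional mean of the first factor given $\Theta(T)$ is a bounded continuous function of $\Theta(T)$. As $\lambda\to\infty$, the left side tends to $\sqrt{2\pi}\,g(\omega)$ times the value of this function at $\omega$. This proves~\eqref{eq:ball2}.
\end{IEEEproof}

\begin{lemma}\label{lem:char}
Let $b_i$ be the tents of Sec.~\ref{Sec:upper}. There is a constant $c_\delta$, depending only on $\delta$ and $\gamma$, such that for all $f\in{\cal L}^1(\mathbb R)$ and all finite sets $\cal I$ of cells,
\begin{equation}\label{eq:char}
 \left|\expect{e^{2j\Re\int fe^{j\Theta}\diff t}}\right|\le\prod_{i\in\cal I}c_\delta\left(1+\Big|\int fb_i\Big|^2\right)^{-\frac1{16}}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\theta_i$ be the phase at the midpoint of cell $i$, modulo $2\pi$, and let $\omega_i$ be the phase increment over the right half of the cell. The integral of $fe^{j\Theta}$ over this half is $e^{j\theta_i}H$, with $H$ as in Lemma~\ref{lem:ball} for $T=\delta/2$. Put
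\[
 \psi_i(\theta,\omega)=\expect{\left.e^{2j\Re(e^{j\theta}H)}\,\right|\,\omega_i=\omega}.
\]
Given the phase outside the open right halves of the cells in $\cal I$, the paths inside are independent bridges. The left side of~\eqref{eq:char} is therefore at most $\expect{\prod_{i\in\cal I}|\psi_i(\theta_i,\omega_i)|}$.

Given the phase up to time $i\delta$, the variable $\theta_i$ has a wrapped Gaussian density bounded by a constant, and $\omega_i$ is independent of it with density $g$. So the conditional mean of $|\psi_i|$ is at most a constant times $\expect{|\psi_i(\theta,\omega_i)|^2}^{1/2}$, where $\theta$ is uniform and independent of $\omega_i$.

Suppose that $S=|\int fb_i|>0$, so that $\Omega$ is a constant multiple of $S$. Let $H'$ be a conditionally independent copy of $H$ given $\omega_i$. With constants depending only on $\delta$ and $\gamma$,
\begin{align*}
 \expect{|\psi_i(\theta,\omega_i)|^2}&\stackrel{(a)}{=}\expect{J_0(2|H-H'|)}\\
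 &\stackrel{(b)}{\le}\eta^{-1/2}+\Pr\big[|H-H'|\le\eta\big]\\
 &\stackrel{(c)}{\le}\eta^{-1/2}+\int\min\{g(\omega),c_T\eta/\Omega\}\diff\omega\\
 &\stackrel{(d)}{\le}\eta^{-1/2}+O\big(\sqrt{\eta/S}\big).
\end{align*}
Step $(a)$ averages over $\theta$, with $J_0$ the Bessel function, and $(b)$ uses $|J_0(2t)|\le\min\{1,t^{-1/2}\}$. Step $(c)$ is~\eqref{eq:ball2} with $\zeta=H'$, and $(d)$ bounds the minimum by the geometric mean.

The choice $\eta=\sqrt S$ gives $O(S^{-1/4})$. The conditional mean of $|\psi_i|$ is thus at most $\min\{1,O(S^{-1/8})\}\le c_\delta(1+S^2)^{-1/16}$. With $c_\delta\ge1$ the last bound also holds for $S=0$. Removing the factors one at a time, from the last cell to the first, proves~\eqref{eq:char}.
\end{IEEEproof}

\end{document}
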